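# Polynomial Convergence of SMO Algorithm for All Submodular Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence theory of sequential minimal optimization (SMO) is extended from separable losses to all convex submodular losses, including those used in ranking, ordinal regression and rank regression. Given $l$ training samples, we prove that an SMO algorithm with $l$ dual variables satisfies the optimality condition to tolerance $\tau$ after a number of iterations polynomial in $l$ and $1/\tau$. The bound does not depend on the smoothness of the loss or on its breakpoints. Among piecewise linear losses no larger class is possible. Without the kernel term, the algorithm minimizes an arbitrary M-convex function of real variables with $O(l^3)$ line searches per digit of accuracy. We also show that the maximal violating pair rule can converge to a non-optimal point. The same example gives a negative answer to the open question of whether steepest descent terminates on polyhedral M-convex functions.**

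***Index Terms*— sequential minimal optimization, submodular loss, M-convex function, convergence, iteration complexity**

## I. Introduction

A support vector machine is usually trained by solving a dual problem with one equality constraint. Platt's sequential minimal optimization (SMO) algorithm [1] does this by changing two variables at a time, and it stops when no pair violates the optimality condition by more than a tolerance $\tau$. Its termination for pattern classification was established by Keerthi and Gilbert [2] and by Takahashi and Nishi [3].

For support vector regression (SVR), Flake and Lawrence [4] eliminated half of the variables at the price of a non-smooth objective function. Takahashi, Guo and Nishi [5] proved termination for this formulation. They defined violating pairs by one-sided derivatives, and they stopped the line search at a breakpoint once the remaining slope was at most $\tau$.

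These ideas make sense for any convex loss. A ranking loss, for example, has a non-smooth dual with one variable per sample, although its usual dual has one variable per pair of samples. It is therefore natural to ask for which losses SMO can work, and how many iterations it needs.

The proof in [5] enumerates the edges of a square and gives no iteration bound. Bounds on the error in the objective value were obtained by Hush *et al.* [6] and Ramesh *et al.* [7] for box constraints, and by Tseng and Yun [8] and Necoara and Patrascu [9] for convex non-smooth terms. All of them require the non-smooth term to be separable. Conditional gradient methods [10] handle submodular polytopes, but they update all variables and also control only the objective value. For a non-smooth function, a small error in the value does not imply a small violation.

The closest non-separable results belong to discrete convex analysis [11]–[13], where exchanges between two variables are used to minimize M-convex functions. Polynomial algorithms are known on the integer lattice [11]. For real variables, Oki and Shioura [14] gave the first finite algorithm for polyhedral M-convex functions. It improves the steepest slope once in every $O(l^2)$ line searches, by an amount that depends on the function. They note that termination of plain steepest descent is unknown. These results do not cover a general kernel term, which destroys M-convexity.

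In this paper we give an SMO algorithm that terminates for every kernel and every convex submodular loss, with an explicit polynomial bound (Theorem 1). It keeps the first index of the pair fixed for a while, and it ends each line search after the slope has lost a fraction of order $1/l$. Theorems 2–4 show that neither submodularity nor either of these two rules can simply be dropped.

The early stop develops the idea of [5]. Treating the indices one after another has precedents in [1] and [14], and reducing a slope error in rounds follows cost scaling for flow problems [15], [16]. The main new tool is Lemma 6. It shows that the harm done by a sequence of line searches depends on the number of distinct variables they increase, rather than on the number of searches.

Section II formulates the problem, and Section III presents the optimality condition and the algorithm. Subproblems are studied in Section IV. Section V proves the main theorem, and Section VI shows that its conditions are needed. Section VII discusses implementation, and Section VIII concludes.

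## II. Learning with Submodular Losses

Let $\{(x_i,y_i)\}_{i=1}^l$ be training samples with $l\ge2$. Let $\phi$ be a feature mapping and $K=[k_{ij}]$ the matrix with $k_{ij}=\phi(x_i)^T\phi(x_j)$. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$.

A *loss* is a closed proper convex function $L:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ of the residual vector such that $L(r+b\mathbf 1)=L(r)$ for all $b\in\mathbb R$. This invariance expresses that the bias has been minimized out. The loss is *submodular* if

$$L(r\vee r')+L(r\wedge r')\le L(r)+L(r')\quad\text{for all }r,r'. \tag{1}$$

*Problem 1:* Find $w$ that minimizes $\frac12\|w\|^2+L(r)$, where $r_i=y_i-w^T\phi(x_i)$.

Let $g(\beta)=\sup_p\{\beta^Tp-L(p)\}$ be the conjugate of $L$. The dual of Problem 1 is as follows.

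*Problem 2:* Find $\beta\in\mathbb R^l$ that minimizes

$$W(\beta)=\tfrac12\beta^TK\beta-y^T\beta+g(\beta).$$

A point is feasible if $g(\beta)<\infty$, which implies $\sum_i\beta_i=0$. We assume that $W^*=\inf W$ is finite.

A convex function of the difference of two variables is submodular, and submodularity is preserved by sums and by partial minimization [17]. This gives the first three of the following examples. The fourth is a Lovász extension [10].

1) Separable losses $\min_b\sum_ic_i(r_i-b)$ with convex $c_i$, such as the hinge, $\varepsilon$-insensitive, Huber and quantile losses. For SVR, $g(\beta)=\varepsilon\sum_i|\beta_i|$ subject to $|\beta_i|\le C$ and $\sum_i\beta_i=0$, as in [5].
2) Losses with several thresholds, as in $\nu$-SVR and ordinal regression.
3) Pairwise losses $\sum_{i,j}c_{ij}(r_i-r_j)$ with convex $c_{ij}$, as in ranking.
4) Rank regression losses $\sum_ma_mr_{(m)}$, where $r_{(1)}\ge\dots\ge r_{(l)}$, $a_1\ge\dots\ge a_l$ and $\sum_ma_m=0$.

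The conjugates of submodular losses are exactly the closed proper M-convex functions on the hyperplane $\sum_i\beta_i=0$ [13]. We use this fact only to interpret our results. Except in Section VI-A, $L$ is assumed to be submodular.

Put $G(\beta)=K\beta-y$ and $\rho=\max_{i,j}(k_{ii}+k_{jj}-2k_{ij})$. For the Gaussian kernel, $\rho\le2$. The Cauchy–Schwarz inequality gives

$$\operatorname{osc}\bigl(G(\beta+t(e_j-e_i))-G(\beta)\bigr)\le\rho t\quad(t\ge0). \tag{2}$$

## III. SMO Algorithm for Submodular Losses

### A. Optimality Condition

The subdifferential $\partial g(\beta)$ is the set of minimizers of $L(p)-\beta^Tp$, and $\partial W(\beta)=G(\beta)+\partial g(\beta)$. Both sets are closed and invariant under addition of multiples of $\mathbf 1$.

We call $\beta$ *regular* if $\partial g(\beta)\neq\emptyset$. The origin is regular whenever $L$ attains its minimum. Every feasible point is regular if $L$ is piecewise linear.

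We call $\beta$ *$\tau$-optimal* if some $\xi\in\partial W(\beta)$ satisfies $\operatorname{osc}(\xi)\le\tau$. Equivalently, $\beta$ is an exact solution of Problem 2 after each target $y_i$ is changed by at most $\tau/2$.

### B. Violating Pair

The violation of the ordered pair $(i,j)$ at a feasible point is

$$v_{ij}(\beta)=\lim_{t\to0+}\frac{W(\beta)-W(\beta+t(e_j-e_i))}{t}.$$

It equals $-\infty$ if the direction is infeasible, and $v_{ii}=0$. We call $i$ the *source* and $j$ the *sink*. Define

$$V_i(\beta)=\max_jv_{ij}(\beta)\ge0,\qquad\Delta(\beta)=\max_iV_i(\beta).$$

By the definition of a subgradient,

$$v_{ij}(\beta)\le\xi_i-\xi_j\quad\text{for all }\xi\in\partial W(\beta). \tag{3}$$

For SVR, $\Delta(\beta)\le\tau$ is the stopping condition of [5]. We now show that at regular points it is equivalent to $\tau$-optimality. Lemma 1 is a form of Topkis's comparison principle [17]. Lemmas 2 and 3 have well-known counterparts in discrete convex analysis [11], and we prove them directly from (1).

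*Lemma 1:* Let $p\in\partial g(\beta)$ and $p'\in\partial g(\beta')$. Suppose that $p'_j\le p_j$ for every $j$ with $\beta'_j>\beta_j$. Then $p\vee p'\in\partial g(\beta)$ and $p\wedge p'\in\partial g(\beta')$.

*Proof:* Put $z=(p'-p)\vee0$, so that $p\vee p'=p+z$ and $p\wedge p'=p'-z$. By (1),

$$
\begin{aligned}
&[L(p+z)-\beta^T(p+z)]+[L(p'-z)-\beta'^T(p'-z)]\\
&\qquad\le[L(p)-\beta^Tp]+[L(p')-\beta'^Tp']+(\beta'-\beta)^Tz.
\end{aligned}
$$

The last term is nonpositive by assumption. Each bracket on the left is at least the corresponding bracket on the right, so both must be equal to them. ■

Taking $\beta'=\beta$ shows that $\partial g(\beta)$ and $\partial W(\beta)$ are closed under $\vee$ and $\wedge$.

*Lemma 2:* Let $p\in\partial g(\beta)$, $d=e_j-e_i$ with $i\ne j$, and $\gamma(t)=g(\beta+td)$. For every $t$ and every $a\in\partial\gamma(t)$, there is $p'\in\partial g(\beta+td)$ such that

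$$p'_j-p'_i=a,\qquad\operatorname{osc}(p'-p)=|a-(p_j-p_i)|.$$

*Proof:* The function $H(q)=L(q)-\beta^Tq$ is submodular and invariant under shifts along $\mathbf 1$. Every $\hat p=p+b\mathbf 1$ minimizes it. Hence $H(q\vee\hat p)\le H(q)$ and $H(q\wedge\hat p)\le H(q)$ for all $q$.

For any real $a$, put $u(a)=\inf\{H(q):q_j-q_i=a\}$ and $\delta=a-(p_j-p_i)$. Given $q$ with $q_j-q_i=a$, shift it so that $q_i=p_i$. Then truncate it from below at $p+\min\{\delta,0\}\mathbf 1$ and from above at $p+\max\{\delta,0\}\mathbf 1$. This keeps $q_j-q_i$ and does not increase $H$. The infimum is therefore attained on the compact set

$$Q(a)=\{q:\ q_i=p_i,\ q_j=p_j+\delta,\ q_m-p_m\text{ lies between }0\text{ and }\delta\text{ for all }m\}.$$

If $a_n\to a$, then minimizers in $Q(a_n)$ are bounded and their cluster points lie in $Q(a)$. Thus $u$ is lower semicontinuous. It is also proper and convex, and its conjugate is $\gamma$. Consequently $u$ is the conjugate of $\gamma$.

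Now let $a\in\partial\gamma(t)$, and let $p'\in Q(a)$ attain $u(a)$. Then

$$g(\beta+td)=ta-u(a)=(\beta+td)^Tp'-L(p'),$$

which means that $p'\in\partial g(\beta+td)$. The two equalities follow from $p'\in Q(a)$. ■

*Lemma 3:* The following statements hold at every regular point $\beta$.

1) $v_{ij}(\beta)=\inf\{\xi_i-\xi_j:\xi\in\partial W(\beta)\}$.
2) The vector $V(\beta)=[V_1(\beta),\dots,V_l(\beta)]^T$ is the componentwise least nonnegative element of $\partial W(\beta)$.
3) $\beta$ is $\tau$-optimal if and only if $\Delta(\beta)\le\tau$.

*Proof:* Lemma 2 with $t=0$ gives $\partial\gamma(0)=\{p_j-p_i:p\in\partial g(\beta)\}$. The right-hand derivative of $\gamma$ at $0$ is the supremum of this nonempty set. This proves 1).

The nonnegative elements of $\partial W(\beta)$ form a nonempty closed set that is closed under $\wedge$. An element $\xi^*$ with the smallest sum of components is therefore its least element. By (3), $V\le\xi^*$.

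For the converse, fix $i$ and $c>V_i$. By 1), for each $j$ there is $\xi^j\in\partial W(\beta)$ with $\xi^j_i=c$ and $\xi^j_j\ge0$. The vector $\xi^1\vee\dots\vee\xi^l$ is a nonnegative element of $\partial W(\beta)$ whose $i$-th component is $c$. Hence $\xi^*_i\le c$, which proves 2).

Statement 3) follows from (3) and $\operatorname{osc}(V)\le\Delta$. ■

### C. SMO Algorithm

*Algorithm 1:* Given Problem 2, a regular point $\beta^{(0)}$ and $\tau>0$, proceed as follows.

Step 1: Set $\beta:=\beta^{(0)}$.

Step 2: Set $\bar\Delta:=\Delta(\beta)$. If $\bar\Delta\le\tau$, stop. Otherwise set $\eta:=\bar\Delta/(4l)$ and mark all indices as unvisited.

Step 3: If all indices are visited, go to Step 2. Otherwise choose any unvisited index $i$ and mark it as visited.

Step 4: If $V_i(\beta)\le\bar\Delta/2$, go to Step 3. Otherwise choose any $j$ with $v_{ij}(\beta)=V_i(\beta)$ and set $s:=v_{ij}(\beta)-\eta$. Find any minimizer $t$ of $W(\beta+t(e_j-e_i))+st$. Set $\beta:=\beta+t(e_j-e_i)$ and repeat Step 4.

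An *iteration* is one update of $\beta$. A *round* consists of the iterations between two consecutive executions of Step 2.

## IV. Properties of Subproblems

The subproblem in Step 4 has the following form.

*Problem 3:* Given a regular point $\beta$, a pair $(i,j)$ and a threshold $s<v_{ij}(\beta)$, find $t$ that minimizes $\psi(t)+st$, where $\psi(t)=W(\beta+t(e_j-e_i))$.

In other words, we move until the rate of decrease of $W$ has fallen to $s$.

Exact minimization corresponds to $s=0$, and it is unsuitable even for SVR. Let $l=3$, $K=I$, $y=0$ and $\beta=[a,a,-2a]^T$ with $0<2|a|<C$. Every pair with a positive violation has violation $2\varepsilon+3|a|$. An exact step gives, up to a permutation, a point of the same form with $-a/2$ in place of $a$. Hence $\Delta>2\varepsilon$ forever.

*Lemma 4:* Let $0<s<v_{ij}(\beta)$. Problem 3 has a solution, and every solution $t$ is positive. Put $\beta'=\beta+t(e_j-e_i)$ and $\omega=\operatorname{osc}(G(\beta')-G(\beta))$. Then the following statements hold.

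1) $\beta'$ is regular and $v_{ij}(\beta')\le s$.
2) $W(\beta)-W(\beta')\ge st$.
3) If $v_{ij}(\beta)=V_i(\beta)$ and $s=V_i(\beta)-\eta$, then $V_j(\beta')\le\eta+\omega$.

*Proof:* The closed convex function $\psi(t)+st$ has a negative right-hand derivative at $0$. It tends to $+\infty$ as $t\to+\infty$, because $\psi\ge W^*$. This gives existence, positivity and 2).

Write $G=G(\beta)$ and $G'=G(\beta')$. Since $-s\in\partial\psi(t)$, we have $v_{ij}(\beta')\le s$ and

$$a:=-s-(G'_j-G'_i)\in\partial\gamma(t).$$

Apply Lemma 2 with $p=V(\beta)-G$, which belongs to $\partial g(\beta)$ by Lemma 3. We obtain a vector $p'\in\partial g(\beta')$, so 1) holds.

Under the assumptions of 3), inequality (3) with $\xi=V(\beta)$ gives $V_j(\beta)=0$. Therefore

$$\delta:=a-(p_j-p_i)=\eta-(G'-G)^T(e_j-e_i)\le\eta.$$

Also $\delta\ge0$, because $p_j-p_i\in\partial\gamma(0)$ and $\partial\gamma$ is monotone. Thus $\xi'=p'+G'\in\partial W(\beta')$ satisfies $\operatorname{osc}(\xi'-V(\beta))\le\eta+\omega$. For every $m$,

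$$v_{jm}(\beta')\le\xi'_j-\xi'_m\le V_j(\beta)-V_m(\beta)+\eta+\omega\le\eta+\omega.\qquad■$$

The next lemma explains why the source is kept fixed.

*Lemma 5:* Let $\beta$ and $\beta'$ be regular, with $\beta'_m\ge\beta_m$ for all $m\ne i$. Then, for every $j$,

$$v_{ij}(\beta')\le v_{ij}(\beta)+\operatorname{osc}(G(\beta')-G(\beta)).$$

*Proof:* Take any $p\in\partial g(\beta)$, and choose $p'\in\partial g(\beta')$ with $p'_i=p_i$. Lemma 1, with the two points interchanged, gives $p\vee p'\in\partial g(\beta')$. By (3),

$$v_{ij}(\beta')\le G_i(\beta')-G_j(\beta')+p_i-p_j.$$

Take the infimum over $p$ and use Part 1) of Lemma 3. ■

## V. Global Convergence of Algorithm 1

Put $\Delta_0=\Delta(\beta^{(0)})$ and $h_0=W(\beta^{(0)})-W^*$. Our main result is the following.

*Theorem 1:* Let $L$ be any submodular loss, let $K$ be positive semi-definite, and let $0<\tau<\Delta_0$. However the choices in Steps 3 and 4 are made, Algorithm 1 stops at a $\tau$-optimal point after at most

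$$l^3\left(3+12\ln\frac{\Delta_0}{\tau}+128\rho B\right) \tag{4}$$

iterations. Here $B$ may be any of the following numbers.

1) $B=h_0/\tau^2$, with no further assumption.
2) $B=D/\tau$, if every $\beta$ with $W(\beta)\le W(\beta^{(0)})$ is within $1$-norm distance $D$ of an optimal solution.
3) $B=\frac{l}{8\mu}\left(1+2\ln\frac{\Delta_0}{\tau}\right)$, if the smallest eigenvalue of $K$ is at least $\mu>0$.

All iterates are regular by Lemma 4. Let iteration $n$ lead from $\beta^{(n)}$ to $\beta^{(n+1)}$, with sink $j_n$ and length $t_n$. We write $G^n=G(\beta^{(n)})$, $V^n=V(\beta^{(n)})$ and

$$\omega_n=\operatorname{osc}(G^{n+1}-G^n),\qquad\Omega(m,T)=\sum_{n=m}^{T-1}\omega_n.$$

Since $g$ is not separable, an iteration can raise the violation of an index that it does not update, even when $K=0$. A round may contain far more than $l$ iterations, so we cannot afford to add these increases one by one. The next lemma shows that they do not accumulate.

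*Lemma 6:* If iterations $m,\dots,T-1$ belong to one round, then for every $i$,

$$V_i(\beta^{(T)})\le V_i(\beta^{(m)})+l\eta+3\Omega(m,T).$$

*Proof:* Write $\hat V=V(\beta^{(T)})$ and $\hat G=G(\beta^{(T)})$. For $m\le n\le T$, define

$$E^n=\hat G-G^n-\min_a(\hat G_a-G^n_a)\,\mathbf 1,\qquad A^n=\hat V-E^n.$$

Then $E^n\ge0$, and $E^n$ vanishes for $n=T$. Since $E^n_i=\max_a\{(\hat G-G^n)_i-(\hat G-G^n)_a\}$, we also have

$$\|A^n-A^{n+1}\|_\infty=\|E^n-E^{n+1}\|_\infty\le\omega_n. \tag{5}$$

Let $S_n=\{j_n,\dots,j_{T-1}\}$ be the set of sinks still to be used, and put

$$M_n=\max\bigl(\{0\}\cup\{A^n_j:j\in S_n\}\bigr).$$

We first prove that

$$A^n\le V^n+M_n\mathbf 1. \tag{6}$$

By Lemma 3 and shift invariance,

$$p:=V^n-G^n+M_n\mathbf 1\in\partial g(\beta^{(n)}),\qquad p':=A^n-G^n\in\partial g(\beta^{(T)}).$$

If $\beta^{(T)}_j>\beta^{(n)}_j$, then $j\in S_n$. Hence $A^n_j\le M_n$, and so $p'_j\le p_j$. Lemma 1 now gives $p\wedge p'\in\partial g(\beta^{(T)})$. The vector $G^n+E^n$ differs from $\hat G$ by a multiple of $\mathbf 1$. Adding it, we obtain

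$$(V^n+M_n\mathbf 1+E^n)\wedge\hat V\in\partial W(\beta^{(T)}).$$

This vector is nonnegative, so it is at least $\hat V$ by Lemma 3. This proves (6).

We next bound $M_n$ backward from $M_T=0$. If $j_n\in S_{n+1}$, then $S_n=S_{n+1}$, and (5) gives $M_n\le M_{n+1}+\omega_n$. Otherwise, (5), (6) and Part 3) of Lemma 4 give

$$A^n_{j_n}\le A^{n+1}_{j_n}+\omega_n\le V^{n+1}_{j_n}+M_{n+1}+\omega_n\le M_{n+1}+\eta+2\omega_n,$$

and hence $M_n\le M_{n+1}+\eta+2\omega_n$.

The second case occurs at most once for each index, namely at its last use as a sink. Therefore $M_m\le l\eta+2\Omega(m,T)$. The claim follows from (6) with $n=m$, together with $\|E^m\|_\infty\le\Omega(m,T)$. ■

Let $\Delta_k$ and $h_k$ be the values of $\Delta$ and $W-W^*$ at the beginning of round $k=0,1,\dots$. Let $a_k$ be the sum of $\omega_n$ over round $k$, divided by $\Delta_k$.

*Lemma 7:* Round $k$ is finite and has at most $3l^3(1+4a_k)$ iterations. Moreover,

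$$a_k\le\frac{8\rho}{3}\cdot\frac{h_k-h_{k+1}}{\Delta_k^2}, \tag{7}$$

$$\Delta_{k+1}\le\left(\tfrac34+3a_k\right)\Delta_k. \tag{8}$$

*Proof:* Consider any finite initial part of the round, starting at iteration $m$. Let $\Omega$ be the sum of $\omega_n$ over this part. Every threshold satisfies $s>\Delta_k/2-\eta\ge3\Delta_k/8$. By (2) and Part 2) of Lemma 4, $\Omega$ is at most $8\rho/(3\Delta_k)$ times the decrease of $W$ over this part. In particular, $\Omega\le8\rho h_k/(3\Delta_k)$.

Suppose that the pair $(i,j)$ is used in this part at iterations $n_1<\dots<n_c$. Since $l\eta=\Delta_k/4$, Lemma 6 gives

$$v_{ij}(\beta^{(n_1)})\le\tfrac54\Delta_k+3\Omega(m,n_1).$$

All iterations from $n_1$ to $n_c$ have source $i$. Lemmas 4 and 5 therefore give, for $1\le b<c$,

$$v_{ij}(\beta^{(n_{b+1})})\le v_{ij}(\beta^{(n_b)})-\eta+\Omega(n_b+1,n_{b+1}).$$

As $v_{ij}(\beta^{(n_c)})>\Delta_k/2$, we obtain $(c-1)\eta\le\frac34\Delta_k+3\Omega$. Equivalently,

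$$c\le1+3l+12l\,\Omega/\Delta_k.$$

Since $\Omega$ is bounded, the round is finite. Taking the whole round as the initial part gives (7), and summing over the $l(l-1)$ pairs gives the iteration count.

Finally, each index $i$ satisfies $V_i\le\Delta_k/2$ at the end of its visit. Lemma 6, applied from that moment to the end of the round, gives (8). ■

*Proof of Theorem 1:* Suppose that rounds $0,\dots,R-1$ are executed, and put $A=\sum_{k<R}a_k$. By (8) and $\ln x\le x-1$, we have $\ln(\Delta_{k+1}/\Delta_k)\le-\frac14+3a_k$ for $k<R-1$. Since $\Delta_{R-1}>\tau$, summation gives

$$R\le1+4\ln(\Delta_0/\tau)+12A.$$

By Lemma 7, the number of iterations in these rounds is at most

$$3l^3(R+4A)\le l^3\left(3+12\ln\frac{\Delta_0}{\tau}+128\rho\Sigma\right),\qquad\Sigma=\sum_{k<R}\frac{h_k-h_{k+1}}{\Delta_k^2}.$$

It remains to prove that $\Sigma\le B$. In case 1), this follows from $\Delta_k>\tau$.

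For the other cases, let $\beta$ be the first point of round $k$. The vector $\xi=V(\beta)-\frac12\Delta_k\mathbf 1$ belongs to $\partial W(\beta)$ and satisfies $\|\xi\|_\infty\le\Delta_k/2$. In case 2), convexity gives $h_k\le D\Delta_k/2$. Thus

$$\Sigma\le\int_0^\infty\frac{dh}{\max\{\tau,2h/D\}^2}=\frac D\tau.$$

In case 3), strong convexity gives $h_k\le\|\xi\|^2/(2\mu)\le l\Delta_k^2/(8\mu)$. Thus

$$\Sigma\le\int_0^{l\Delta_0^2/(8\mu)}\frac{dh}{\max\{\tau^2,8\mu h/l\}}=\frac{l}{8\mu}\left(1+2\ln\frac{\Delta_0}{\tau}\right).$$

These bounds do not depend on $R$, so the algorithm stops within (4) iterations. Its last point is $\tau$-optimal by Lemma 3. ■

In cases 1) and 2), the proof uses only the convexity of the quadratic part and inequality (2). It therefore applies when that part is replaced by any differentiable convex function whose gradient satisfies (2). When $K=0$, the last term of (4) disappears.

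*Corollary 1:* Let $W$ be any closed proper M-convex function of $l$ real variables that is bounded below. From a point at which $W$ has a subgradient, Algorithm 1 reduces the steepest slope from $\Delta_0$ to at most $\tau<\Delta_0$ within $l^3(3+12\ln(\Delta_0/\tau))$ line searches. If all finite slopes $v_{ij}$ of $W$ are integers, then $\tau=1/2$ yields an exact minimizer.

For polyhedral functions with integer slopes, the slope improvement of [14] gives $O(l^2\Delta_0)$ line searches. Corollary 1 makes the dependence on $\Delta_0$ logarithmic, and it does not require $W$ to be polyhedral.

## VI. Necessity of the Conditions

### A. Loss Function

We use the following result of Murota and Shioura [12] (see also [11, Ch. 7]). A polyhedral convex function $L$ is submodular if, for every $\beta$, the set of minimizers of $L(p)-\beta^Tp$ is either empty or described by inequalities of the form $p_j-p_i\le c_{ij}$.

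*Theorem 2:* Let $L$ be a finite piecewise linear loss, and fix any positive semi-definite $K$. The following statements are equivalent.

1) $L$ is submodular.
2) For every $y$, every $\tau>0$ and every feasible initial point, a $\tau$-optimal point can be reached by finitely many updates of two variables, each of which strictly decreases $W$.

*Proof:* The feasible region is a polytope, and all its points are regular. Hence 1) implies 2) by Theorem 1.

Assume 2), and let $\beta$ be feasible. Let $P$ be the set of vectors $p$ with $p_j-p_i\le g'(\beta;e_j-e_i)$ for all $i,j$, where $g'$ denotes the directional derivative. Clearly $\partial g(\beta)\subseteq P$.

Given $p\in P$, put $y=K\beta+p$. Then all $v_{ij}(\beta)\le0$, so no update of two variables decreases $W$. By 2), $\beta$ itself is $\tau$-optimal for every $\tau>0$. Since $\partial W(\beta)$ is closed and shift invariant, it contains $0$. This means that $p\in\partial g(\beta)$. Hence $\partial g(\beta)=P$, and the cited result gives 1). ■

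### B. Selection of Pairs

The next two examples use pairwise losses of the form $\sum_{m<l}c_m(r_m-r_{m+1})$. On the hyperplane $\sum_i\beta_i=0$ we have $\beta^Tr=\sum_{m<l}z_m(r_m-r_{m+1})$, where $z_m=\beta_1+\dots+\beta_m$. Hence $g(\beta)=\sum_{m<l}c_m^*(z_m)$, where $c_m^*$ is the conjugate of $c_m$. Any sum of closed proper convex functions of the partial sums therefore comes from a submodular loss.

*Theorem 3:* Let $0\le\theta<1$. Consider the method that always chooses a maximal violating pair and solves Problem 3 with $s=\theta\Delta(\beta)$. There is a problem with $l=6$, a piecewise linear submodular loss and a positive definite $K$ on which this method, started at $0$, converges to a non-optimal point. The pair and the step are unique in every iteration. The same sequence is also a valid execution for a problem with $K=0$.

*Proof:* We adapt the golden ratio recurrence used in non-terminating examples for the Ford–Fulkerson method [18]. Let $\sigma=(\sqrt5-1)/2$, so that $\sigma+\sigma^2=1$. Let $g$ be $0$ on the polytope

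$$z_6=0,\quad z_2\ge-1,\quad z_4\ge-\sigma,\quad z_3\le0,\quad|z_m|\le2\ \ (1\le m\le5)$$

and $+\infty$ elsewhere. Define

$$d_1=e_6-e_1,\quad d_2=e_3-e_5,\quad d_3=e_2-e_4,\quad\bar\beta=\sigma^{-1}d_1+d_2+\sigma d_3.$$

Choose $\kappa\ge0$ with $\theta(1+2\kappa)<1$, and put

$$K=\kappa\operatorname{diag}(\tfrac34,1,1,1,1,\tfrac34),\qquad y=K\bar\beta+d_1+d_2+d_3.$$

At a point $\beta=\bar\beta-\sum_a\zeta_ad_a$, we then have

$$G(\beta)=-\sum_{a=1}^3(1+\kappa w_a\zeta_a)d_a,\qquad(w_1,w_2,w_3)=(\tfrac34,1,1). \tag{9}$$

Let $u=(1+z_2,\ \sigma+z_4,\ -z_3)$ be the vector of slacks. Unit moves along $d_1$, $d_2$ and $d_3$ change $u$ by $(-1,-1,1)$, $(0,1,-1)$ and $(1,0,-1)$, respectively. Starting from $\beta=0$, consider the following moves of maximal length.

| $u$ before the move | $\zeta$ before the move | Direction | Length |
|---|---|---|---|
| $(1,\sigma,0)$ | $(\sigma^{-1},1,\sigma)$ | $d_1$ | $\sigma$ |
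| $(\sigma^2,0,\sigma)$ | $(1,1,\sigma)$ | $d_2$ | $\sigma$ |
| $(\sigma^2,\sigma,0)$ | $(1,\sigma^2,\sigma)$ | $d_1$ | $\sigma^2$ |
| $(0,\sigma^3,\sigma^2)$ | $(\sigma,\sigma^2,\sigma)$ | $d_3$ | $\sigma^2$ |

After these moves, $u$ and $\zeta$ are $\sigma^2$ times their initial values. The pattern can therefore be repeated forever, and it converges to $\bar\beta$. The constraints $|z_m|\le2$ are never active.

Since $\sigma<3/4<1$, the direction listed in each row has the strictly largest value of $w_a\zeta_a$. By (9), its source has the largest component of $G$ and its sink has the smallest. The pair is thus maximal violating, and it is the only such pair if $\kappa>0$.

During a move, the rate of decrease of $W$ is $2(1+\kappa w_a\zeta_a)$, which lies between $2$ and $2(1+2\kappa)$. Hence $s<2$, and the move of maximal length is the unique solution of Problem 3.

Finally, $e_2-e_1$ changes only $z_1$, so it is a feasible direction at $\bar\beta$. Thus $v_{12}(\bar\beta)=2$, and $\bar\beta$ is not optimal. ■

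For $\kappa=0$, $W$ is a polyhedral M-convex function. Each move follows a steepest direction for exactly as long as the slope stays constant. Thus steepest descent with long steps and arbitrary tie-breaking need not terminate, or even approach a minimizer. This answers the question recorded in [14, Sec. 5].

### C. Length of Steps

The value $\eta=\bar\Delta/(4l)$ is the largest possible, up to a constant factor, for a guarantee that allows all choices in Steps 3 and 4.

*Theorem 4:* Let $l=2m+3$ with $m\ge1$, and replace $\eta$ in Step 2 by $\bar\Delta/(l-3)$. There is a problem with a submodular loss and $K=0$ on which some execution has $\bar\Delta=2m$ in every round. This execution never stops if $\tau<2m$.

*Proof:* Arrange the indices on a path. Call the middle index the root and the two sides the arms. Number the nodes of each arm $0,1,\dots,m$ from its tip. Let $z_b$ be the sum of $\beta$ over nodes $0,\dots,b$ of one arm, and define $z'_b$ likewise for the other arm. On the hyperplane $\sum_i\beta_i=0$, subject to $|z_0|,|z'_0|\le2$, put

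$$W=m(z_0+z'_0)+\sum_{b=1}^m\bigl(\max\{z_b,0\}+\max\{z'_b,0\}\bigr).$$

Away from the breakpoints and bounds, we have $v_{ij}=V_i-V_j$, and $V$ is as follows. It is $0$ at the root. At node $b\ge1$, it is the number of positive partial sums of that arm with index at least $b$. At a tip, it is $m$ plus its value at node $1$. In particular, only a tip can have $V_i>m$.

Put $q=1/(4m)$, and suppose that for some $\lambda>0$,

$$z_b=\lambda(1-bq^2),\qquad z'_b=-\lambda bq\qquad(1\le b\le m). \tag{10}$$

Then $\Delta=2m$, which gives $\eta=1$. A move along which exactly one of these $2m$ sums changes sign lowers the rate of decrease by exactly $1$, so it solves Problem 3. We visit the tip of the first arm, which has $V_i=2m$, in two stages.

In the first stage, for $b=1,\dots,m$, take node $b$ of the second arm as the sink and stop at $z'_b=\lambda q(1-bq^2)$. The total amount moved so far is then less than $\lambda(b+1)q\le\lambda/2$. Hence $z'_{b+1},\dots,z'_m$ remain negative and $z_1,\dots,z_m$ remain positive. Each sink has $V_j=0$ when it is chosen, and only $z'_b$ changes sign. These iterations are therefore valid.

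In the second stage, take the root as the sink $m$ times. The sums $z_m,\dots,z_1$ are spaced $\lambda q^2$ apart, so we can make them negative one at a time and finish at $z_1=-\lambda q^2$. The violation of the tip falls from $2m$ to $m$, and the visit ends.

Now (10) holds with the arms interchanged and $\lambda q$ in place of $\lambda$. A visit to the other tip restores (10) with $\lambda q^2$. The remaining visits of the round do nothing, so the next round again has $\bar\Delta=2m$.

A visit from state (10) lowers the variable at the tip by exactly $\lambda$. If we start from $\lambda=1$ and $z_0=z'_0=0$, the bounds on $z_0$ and $z'_0$ are therefore never reached. ■

## VII. Implementation

An iteration of Algorithm 1 needs two columns of $K$, the violations $v_{ij}$ for one source, and one convex minimization in a scalar variable. For separable losses, and for pairwise losses on a path, these violations are obtained from $O(l)$ one-sided derivatives. For a general loss they may require submodular function minimization. Theorem 1 counts iterations, and the cost of each depends on how $L$ is given.

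For separable losses, the obstacles of Sections VI-B and VI-C disappear. Maximal violating pairs can then be used with much longer steps, and the factor $l^3$ drops to $l$.

*Theorem 5:* Suppose that $g(\beta)=\sum_ig_i(\beta_i)$ on the hyperplane $\sum_i\beta_i=0$, where each $g_i$ is closed and convex and has a subgradient at $\beta^{(0)}_i$. Then the method of Theorem 3 with $\theta=1/2$ reaches $\Delta\le\tau$ within

$$l\left(1+8\ln\frac{\Delta_0}{\tau}+92\rho B\right)$$

iterations, where $\tau$ and $B$ are as in Theorem 1.

*Proof:* Divide the execution into rounds. Let $\bar\Delta$ and $\bar G$ be the values at the beginning of a round, and let $a$ be the sum of $\omega_n$ since then, divided by $\bar\Delta$. The round ends when $\Delta\le\max\{\tau,7\bar\Delta/8\}$ or $a>1/32$.

At the beginning, the largest left endpoint of the intervals $\bar G_m+\partial g_m(\beta_m)$ exceeds their smallest right endpoint by $\bar\Delta$. We can thus choose $p_m\in\partial g_m(\beta_m)$ and a constant $b$ such that

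$$\pi:=(p+\bar G-b\mathbf 1)/\bar\Delta\in[0,1]^l.$$

After an iteration with pair $(i,j)$, replace $p_i$ and $p_j$ by subgradients at the new point such that $(p'+G')_i-(p'+G')_j=s$. These exist by the optimality condition of Problem 3 and the sum rule, since $t>0$.

Monotonicity gives $\pi'_i\le\pi_i$ and $\pi'_j\ge\pi_j$. Since $G'_i-G'_j\le G_i-G_j$, we also have $\pi'_i-\pi'_j\ge\frac7{16}-\frac1{32}=\frac{13}{32}$. Thus $\pi$ stays in $[0,1]^l$, with $\pi'_i\ge\frac{13}{32}$ and $\pi'_j\le\frac{19}{32}$. By (3), $\Delta\le(1+a)\bar\Delta$ throughout the round.

Before each iteration, $\pi_i-\pi_j>\frac78-\frac1{32}=\frac{27}{32}$. Both components therefore lie outside $J=[\frac5{32},\frac{27}{32}]$. If $a\le1/32$ still holds afterward, then $\pi'_i-\pi'_j\le\frac{33}{64}+\frac1{32}<\frac{22}{32}$, so at least one of them has entered $J$. A component in $J$ is not selected again in the round. Hence a round has at most $l$ iterations.

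Every round except the last ends with $\Delta_{k+1}\le(\frac78+5a_k)\Delta_k$, because $1+a\le\frac78+5a$ for $a\ge1/32$. All thresholds exceed $7\Delta_k/16$, so $a_k\le\frac{16}7\rho(h_k-h_{k+1})/\Delta_k^2$. The summation in the proof of Theorem 1 now bounds the number of rounds by $1+8\ln(\Delta_0/\tau)+\frac{640}7\rho B$. ■

## VIII. Conclusion

We have shown that SMO reaches a $\tau$-optimal solution in polynomially many iterations for every convex submodular loss and every kernel. For piecewise linear losses, submodularity is exactly the condition under which descent in two variables can always succeed. Outside the separable case, the maximal violating pair rule can converge to a wrong solution. Fixing the source and shortening the line search removes this failure.

Two questions remain open. One is whether another selection rule can reduce the factor $l^3$ to $l^2$ for all submodular losses. The other is how the method performs in practice on ranking and rank regression problems.
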